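# A sharp black-box threshold for relax and penalize on cubes, products of simplices and budget polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

The relax and penalize method treats binary variables by solving a sequence of continuous problems with a growing concave penalty. Its known guarantees say when the output is binary, but not how good it is. We bound the value of the output when the relaxed set is a polytope with binary vertices and each continuous problem is solved locally from a warm start. Suppose that the *least* curvature of the objective along every $s$-dimensional face is at most $\kappa_s$. Then the method loses at most $(1+\eta)B$ against its starting point, for any prescribed $\eta>0$, where $B$ is an explicit weighted sum of the $\kappa_s$. For convex objectives, this bounds the error with respect to the binary optimum.

We then prove that $B$ is the exact threshold for black-box algorithms on the cube, on products of simplices and on the budget polytope, for every nonincreasing sequence $(\kappa_s)$. Guaranteeing an error below $(1-\eta)B$ for continuous convex objectives takes exponentially many local solves, whatever continuously differentiable penalties are used. On the cube, the same threshold separates polynomially many from exponentially many derivative evaluations for smooth convex objectives.

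## 1 Introduction

Binary hyperparameters decide which samples are kept in a training set, which weights are pruned, or which group a feature belongs to [5, 8]. The validation loss depends on them through a training problem, so it is accessed by evaluations and hypergradients rather than by a formula. A common approach is to optimize over fractional values and round the result. Venturini et al. [23] propose instead to add the concave penalty $\varepsilon^{-1}\sum_i\theta_i(1-\theta_i)$ and to decrease $\varepsilon$ until a local solver returns a binary point. They prove that the penalty is exact for global minimizers and give a condition under which local minimizers are binary. In their experiments, the method ties with rounding on a group lasso problem and beats it on data distillation.

Two questions are left open. How good is the binary point that local solves produce? And could another penalty, or an entirely different algorithm, do better? We answer both in the worst case over objectives with prescribed curvature along the faces of the feasible set.

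**Related works.** The quadratic penalty goes back to Raghavachari [19], and its exactness for nonlinear problems is studied in [10, 14]. Increasing its weight gradually is an established heuristic in integer programming [15] and graph matching [25], and a similar annealing is used for network quantization [16]. Recent papers design penalties with binary stationary points or with stronger exactness properties [13, 26], and relaxations that preserve local minima [2]. We know of no earlier sharp bound on the value returned by such a continuation for general objectives.

The closest guarantees concern purpose-built rounding algorithms. Beck and Fiala [4] move along null directions inside a face, and pipage rounding [1] moves along directions of favorable curvature. Larsen [12] avoids the top eigenvectors of a quadratic form and comes within a logarithmic factor of its squared hereditary discrepancy. Subag [22] uses Hessian eigenvectors in a similar way for spin glasses. Our upper bound shows that warm-started local solves exploit such directions implicitly.

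Our lower bounds hide one good solution from the algorithm, as is customary in oracle complexity [17]. Vondrák [24] converts gaps of a relaxation into oracle lower bounds for submodular maximization. Basu et al. [3] prove exponential lower bounds for solving mixed-integer convex problems to high accuracy. Here we locate, with its constant, the accuracy at which the complexity becomes exponential.

**Contributions and outline.** Section 2 defines the curvature profile $\kappa$ and the number $B$. In Section 3 we construct, on every polytope with binary vertices, the least penalty that removes all fractional local minimizers for a given profile. In Section 4 we prove that the method of [23], with warm starts, loses at most $(1+\eta)B$ against its starting point. Convexity is not needed for this.

Section 5 contains the main results. On the three polytopes of the title, no black-box algorithm guarantees an error below $(1-\eta)B$ for convex objectives with subexponentially many queries. On matroid base polytopes the same holds with $B/32$. The hard objectives are continuous, and on the cube we also construct smooth ones. Section 6 returns to the two applications of [23], and Section 7 concludes.

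**Notation.** The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $\Delta^{L-1}$ is the probability simplex in $\mathbb R^L$. For a polytope $\Theta$, we write $\Theta_s$ for the union of its faces of dimension at most $s$, and $F(\theta)$ for the smallest face containing $\theta$. Throughout,
$$\varphi(\theta)=\sum_{i=1}^p\theta_i(1-\theta_i).$$
Its second derivative along any unit vector is $-2$.

## 2 Problem statement

We study
$$\min_{(\lambda,\theta)\in\Lambda\times\Theta_{\rm bin}}G(\lambda,\theta),\tag{1}$$
where $\Theta_{\rm bin}=\Theta\cap\{0,1\}^p$. In a bilevel problem, $G$ is the upper-level objective evaluated at the lower-level solution. The *error* of a feasible point is its value minus the optimal value of (1).

The *least face curvature* of $G$ at $(\lambda,\theta)$ is
$$\operatorname{curv}G(\lambda,\theta)=\inf_u\ \liminf_{t\to0}\frac{G(\lambda,\theta+tu)+G(\lambda,\theta-tu)-2G(\lambda,\theta)}{t^2},$$
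where $u$ ranges over the unit vectors parallel to $F(\theta)$. It equals $+\infty$ at vertices. If $G$ is twice differentiable in $\theta$, it is the smallest eigenvalue of the Hessian restricted to $F(\theta)$.

**Assumption 1.**

(i) $\Lambda$ is nonempty and compact, and $\Theta\subseteq[0,1]^p$ is a polytope of dimension $N\ge1$ whose vertices are binary.

(ii) $G$ is continuous on $\Lambda\times\Theta$.

(iii) There are numbers $\kappa_1\ge\dots\ge\kappa_N\ge0$, with $\kappa_1>0$, such that $\operatorname{curv}G(\lambda,\theta)\le\kappa_s$ whenever $\dim F(\theta)=s\ge1$.

When (ii) and (iii) hold, we say that $G$ *has profile* $\kappa$. Every twice continuously differentiable objective has a profile. Since (iii) asks for only one good direction at each point, the profile can be far smaller than the spectrum of the Hessian. For example, if $a\in\{-1,1\}^p$, then $\frac12\langle a,\theta\rangle^2$ has largest Hessian eigenvalue $p$, but has profile $(1,0,\dots,0)$ on the cube.

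Set $\omega_s=\max_{\Theta_s}\varphi$. Then $\omega_0=0$ and $1/4\le\omega_1\le\dots\le\omega_N\le p/4$. With $\kappa_{N+1}=0$ and $a_s=(\kappa_s-\kappa_{s+1})/2$, define
$$B=\frac12\sum_{s=1}^N\kappa_s(\omega_s-\omega_{s-1})=\sum_{s=1}^Na_s\omega_s.\tag{2}$$
In particular, $\kappa_1\le8B$.

We call the following polytopes *standard* and assign a size $K$ to each. The last two are those used in [23]. The values of $\omega_s$ follow from the description of the faces in Appendix A.

| Polytope | $K$ | Weights in (2) |
|---|---|---|
| Cube $[0,1]^p$ | $p$ | $\omega_s=s/4$, so $B=\frac18\sum_s\kappa_s$ |
| Product $(\Delta^{L-1})^P$, $L\ge2$ | $P$ | $\omega_s-\omega_{s-1}=\frac1{j(j+1)}$, with $j=\lceil s/P\rceil$ |
| Budget polytope $\{\theta\in[0,1]^p:\sum_i\theta_i=\tau\}$, integer $1\le\tau\le p/2$ | $\tau$ | $\omega_s=\frac{j(s+1-j)}{s+1}$, with $j=\min\{\tau,\lfloor\frac{s+1}2\rfloor\}$ |

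For the base polytope of a matroid, $K$ denotes the largest distance $|X\setminus X'|$ between two bases.

## 3 Restating the problem via the least exact penalty

Put $U_0=0$. For $s=1,\dots,N$, let $U_s$ be the concave envelope on $\Theta$ of the restriction of $U_{s-1}+a_s\varphi$ to $\Theta_s$:
$$U_s(\theta)=\max\Big\{\sum_jt_j\,(U_{s-1}+a_s\varphi)(y_j)\ :\ y_j\in\Theta_s,\ t_j\ge0,\ \sum_jt_j=1,\ \sum_jt_jy_j=\theta\Big\}.$$
Finally, set $W=U_N$. The construction applies, face by face, the link between envelopes and extreme Hessian eigenvalues [18].

Lemma 1 in Appendix A shows that the $U_s$ are continuous, concave and nonnegative, and vanish on $\Theta_{\rm bin}$. It also shows that $W\le B$, that $-W$ has profile $\kappa$, and that
$$W=U_{s-1}+\tfrac12\kappa_s\varphi\quad\text{on }\Theta_s.\tag{3}$$

**Theorem 1.** *Let $\Lambda$, $\Theta$ and $\kappa$ be as in Assumption 1.*

*(i) If $G$ has profile $\kappa$ and $\delta>0$, every local minimizer of $G+W+\delta\varphi$ on $\Lambda\times\Theta$ has $\theta\in\Theta_{\rm bin}$.*

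*(ii) Let $R$ be continuous on $\Theta$ and zero on $\Theta_{\rm bin}$. If $G+R$ has only binary local minimizers for every convex $G(\theta)$ with profile $\kappa$, then $R\ge W$.*

*(iii) The largest integrality gap $\min_{\Lambda\times\Theta_{\rm bin}}G-\min_{\Lambda\times\Theta}G$ over all $G$ with profile $\kappa$ equals $\max W$.*

*(iv) We have $\max W=B$ on the standard polytopes, $\max W\ge B/2$ on matroid base polytopes, and $\max W\ge B/(1+\ln p)$ in general.*

*Proof.* (i) Suppose that $\dim F(\theta)=s\ge1$. There are a unit vector $u$ parallel to $F(\theta)$ and arbitrarily small $t>0$ for which the second difference of $G$ along $tu$ is below $(\kappa_s+2\delta)t^2$. By (3) and the concavity of $U_{s-1}$, that of $W+\delta\varphi$ is at most $-(\kappa_s+2\delta)t^2$. The sum is negative, so the point is not a local minimizer.

(ii) Take $G=-W$. The minimum of $R-W$ is attained at a vertex, so it is zero.

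(iii) By (i), the optimal value of (1) equals $\min(G+W+\delta\varphi)$, which is at most $\min G+\max W+\delta p/4$. Let $\delta\to0$. The objective $-W$ attains the bound.

(iv) The first two claims follow from Lemmas 2 and 3. For the third, (3) gives $\kappa_s\omega_s/2\le\max W$. Hence
$$B\le\max W\sum_s\frac{\omega_s-\omega_{s-1}}{\omega_s}\le\max W\,\Big(1+\ln\frac{\omega_N}{\omega_1}\Big)\le(1+\ln p)\max W.\qquad\square$$

The penalty $W$ depends on the whole profile and is defined by nested envelopes, so it is of little direct use. The next section shows that on the standard polytopes a continuation with $\varphi$ alone achieves the same worst-case loss.

## 4 The iterative penalty method

Write $G_k=G+\varphi/\varepsilon_k$. The algorithm below is that of [23], with the added requirement that no solve ends higher than it started. A descent method initialized at the previous solution meets this requirement.

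> **Algorithm 1: Penalty method with warm starts**
>
> **Input:** $z^{-1}\in\Lambda\times\Theta$, $\varepsilon_0>0$, $\beta\in(0,1)$.
>
> **For** $k=0,1,2,\dots$:
> 1. Find a local minimizer $z^k=(\lambda^k,\theta^k)$ of $G_k$ on $\Lambda\times\Theta$ with $G_k(z^k)\le G_k(z^{k-1})$.
> 2. If $\theta^k$ is binary, return $z^k$. Otherwise set $\varepsilon_{k+1}=\beta\varepsilon_k$.

Second differences are nonnegative at a local minimizer. The iterates therefore satisfy, with $\alpha=1$,
$$\operatorname{curv}G(z^k)\ge2\alpha/\varepsilon_k.\tag{4}$$
This is all we use of local minimality.

**Theorem 2.** *Suppose that Assumption 1 holds and let $\alpha\in(0,1]$. Run Algorithm 1, possibly with local minimality weakened to (4). It stops no later than the first $k$ with $\varepsilon_k<2\alpha/\kappa_1$, and its output $\hat z\in\Lambda\times\Theta_{\rm bin}$ satisfies*
$$G(\hat z)\le G(z^{-1})+\frac p{4\varepsilon_0}+\frac B{\alpha\beta}.$$

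*Proof.* Put $\mu_k=1/\varepsilon_k$ and, for $\mu>0$,
$$\Omega(\mu)=\sum_{s:\ \kappa_s\ge2\mu}(\omega_s-\omega_{s-1}).$$
The function $\Omega$ is nonincreasing and $\int_0^\infty\Omega=B$. If $\dim F(\theta^k)=s\ge1$, then (4) gives $\kappa_1\ge\dots\ge\kappa_s\ge2\alpha\mu_k$. This proves termination. It also shows that
$$\varphi(\theta^k)\le\Omega(\alpha\mu_k).\tag{5}$$

Let $\bar k$ be the last index. The warm start gives $G_{k+1}(z^{k+1})\le G_k(z^k)+(\mu_{k+1}-\mu_k)\varphi(\theta^k)$. Summing over $k$,
$$G(\hat z)\le G(z^{-1})+\mu_0\varphi(\theta^{-1})+\sum_{k=0}^{\bar k-1}(\mu_{k+1}-\mu_k)\varphi(\theta^k).\tag{6}$$
Since $\mu_{k+1}-\mu_k=(\mu_k-\beta\mu_k)/\beta$, the $k$th summand is at most $\beta^{-1}\int_{\beta\mu_k}^{\mu_k}\Omega(\alpha\mu)\,d\mu$. These intervals do not overlap, so the sum is at most $B/(\alpha\beta)$. $\square$

**Corollary 1.** *Under Assumption 1, let $\eta\in(0,1)$, $\varepsilon_0=p/(2\eta B)$ and $\beta=1/(1+\eta/2)$. Algorithm 1 makes $O(\eta^{-1}\log(2p/\eta))$ local solves, and $G(\hat z)\le G(z^{-1})+(1+\eta)B$. If $\Lambda$ and $G$ are convex, one preliminary solve without penalty ensures an error of at most $(1+\eta)B$.*

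*Proof.* Apply Theorem 2 with $\alpha=1$ and use $\kappa_1\le8B$. In the convex case, the preliminary solve returns a global minimizer of the relaxation. $\square$

**Remark 1.**

(i) The profile enters the algorithm only through the choice of $\varepsilon_0$. A larger $\varepsilon_0$ gives the same guarantee at a logarithmic cost. The hypothesis of [23] that the iterates come within $\ell_\infty$ distance $1/2$ of $\Theta_{\rm bin}$ is not needed under Assumption 1.

(ii) For a quadratic $G(\theta)$, the same proof gives a bound for the individual instance, comparable to that of [12] on the cube. Let $\Gamma$ be the supremum of the integrality gaps of $G$ plus a linear function. Then Theorem 2 holds with $(1+\ln p)\Gamma$ in place of $B$.

To see this, suppose that $\operatorname{curv}G(\theta)\ge2\mu$ at a fractional point. Then $G+\mu\varphi$ is convex on $F(\theta)$. Let $y$ maximize $\varphi$ on this face. Add a linear function that makes $y$ a minimizer of $G+\mu\varphi$ on the face. Then add a large multiple of an affine function that is zero on the face and positive at the other vertices. The resulting gap is at least $\mu\varphi(y)\ge\mu\max\{1/4,\varphi(\theta)\}$. So (5) holds with $\Omega(\mu)=\min\{p/4,\Gamma/\mu\}$ for $\mu\le4\Gamma$ and $\Omega(\mu)=0$ otherwise. This function has integral $(1+\ln p)\Gamma$.

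## 5 Optimality among black-box algorithms

Theorem 1 shows that on the standard polytopes a loss of $B$ against the *relaxed* optimum can be unavoidable. An algorithm might still come much closer to the *binary* optimum. We now show that this takes exponentially many queries. In this section there is no variable $\lambda$ and $G$ is convex. Algorithms may be randomized, know $\Theta$ and $\kappa$, have unlimited computing power, and must output a vertex.

### 5.1 Algorithms that call a local solver

A *solver query* consists of a point $\theta^-\in\Theta$ and any continuously differentiable penalty $R:\mathbb R^p\to\mathbb R$. A *valid answer* consists of:

- a local minimizer $\theta^+$ of $G+R$ on $\Theta$ with $(G+R)(\theta^+)\le(G+R)(\theta^-)$;
- the values of $G$ at $\theta^-$ and $\theta^+$;
- a subgradient of $G$ relative to $\Theta$ at each of these two points, if one exists.

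Corollary 1 holds whichever valid answers are given.

**Theorem 3.** *Fix a profile $\kappa$ and an algorithm that makes at most $Q$ solver queries.*

*(i) Let $\Theta$ be standard and $\eta\in(0,1)$. There are a continuous convex $G$ with profile $\kappa$ and a rule for giving valid answers such that the error is at least $(1-\eta)B$ with probability at least $1-(2Q+1)e^{-\eta^2K/8}$.*

*(ii) If $\Theta$ is any matroid base polytope, the same holds with error at least $B/32$ and probability at least $1-(2Q+1)2^{-K/4}$.*

*Proof.* In case (i), set $b=(1-\eta)B$ and $q=e^{-\eta^2K/8}$, and let $\mathcal X=\Theta_{\rm bin}$. In case (ii), set $b=B/32$ and $q=2^{-K/4}$, and take $\mathcal X$ from Lemma 3. By Lemmas 2 and 3, every $A\subseteq\mathcal X$ with $|A|>q|\mathcal X|$ has a point $z\in\operatorname{conv}A$ with $W(z)>b$. Since $W$ vanishes at vertices, this implies $q|\mathcal X|\ge1$.

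Put $\bar G=-W$. For every affine function $\ell\le\bar G$ on $\Theta$, it follows that
$$|\{x\in\mathcal X:\ell(x)\ge-b\}|\le q|\mathcal X|.\tag{7}$$
Otherwise some $z$ would satisfy $-b\le\ell(z)\le-W(z)<-b$.

*The hard objectives.* For $x\in\mathcal X$, lower the value of $\bar G$ at $x$ to $-b$ and take the convex envelope:
$$G^x(\theta)=\min\{(1-t)\bar G(y)-tb\ :\ \theta=(1-t)y+tx,\ y\in\Theta,\ t\in[0,1]\}.$$
This function is convex and lower semicontinuous on a polytope, hence continuous [20, Theorem 10.2]. It satisfies $G^x\le\bar G$, equals $-b$ at $x$, and vanishes at every other vertex.

It also has profile $\kappa$. At a point where $G^x=\bar G$, the second differences of $G^x$ are at most those of $\bar G$. At a fractional point $\theta$ where $G^x<\bar G$, the optimal $t$ lies in $(0,1)$, and $G^x(\theta)\ge(1-t)G^x(y)+tG^x(x)$. By convexity, $G^x$ is then affine on $[y,x]$. This segment has $\theta$ in its interior, so it lies in $F(\theta)$ and $\operatorname{curv}G^x(\theta)\le0$.

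The definition of $G^x$ also gives, for affine $\ell$,
$$\ell\le\bar G\ \text{ and }\ \ell(x)<-b\quad\Longrightarrow\quad\ell\le G^x\le\bar G.\tag{8}$$

*One answer serves almost all $x$.* Given a query $(\theta^-,R)$, answer it for $\bar G$, taking for $\theta^+$ a global minimizer of $\bar G+R$. By convexity,
$$\ell^+(\theta)=\bar G(\theta^+)-\langle\nabla R(\theta^+),\theta-\theta^+\rangle$$
is a minorant of $\bar G$. Report its slope as the subgradient at $\theta^+$.

If $\bar G$ has a subgradient at $\theta^-$, report one and let $\ell^-$ be the corresponding minorant. Otherwise, choose an affine minorant $\ell^-$ of $\bar G$ whose value at $\theta^-$ exceeds each of the finitely many numbers $G^x(\theta^-)$ that lie below $\bar G(\theta^-)$. This is possible because $\bar G$ is the supremum of its affine minorants.

We claim that this answer is valid for $G^x$ whenever $\ell^-(x)<-b$ and $\ell^+(x)<-b$. By (8), the reported values and subgradients are correct, and so the descent condition holds. If $\bar G$ has no subgradient at $\theta^-$, neither has $G^x$, because $G^x\le\bar G$ with equality there.

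It remains to check that $\theta^+$ is a local minimizer of $G^x+R$. Put
$$D=-b-\ell^+(x)>0,\qquad E=R+\ell^+-(R+\ell^+)(\theta^+).$$
Then $E(\theta^+)=0$, $\nabla E(\theta^+)=0$ and $\bar G-\ell^++E\ge0$ on $\Theta$. Let $\theta\to\theta^+$, and let $(y,t)$ attain the minimum defining $G^x(\theta)$. We have
$$(G^x-\ell^+)(\theta)=(1-t)(\bar G-\ell^+)(y)+tD.$$
The left side tends to zero, so $t\to0$ and $y\to\theta^+$. Since $\|\theta-y\|=O(t)$ and $\nabla E$ is continuous,
$$(G^x+R)(\theta)-(G^x+R)(\theta^+)\ \ge\ tD+E(\theta)-(1-t)E(y)=t\,(D-o(1)).$$
This is nonnegative for $\theta$ near $\theta^+$, which proves the claim.

*Conclusion.* Let the oracle for $G^x$ give the above answer whenever it is valid, and any valid answer otherwise. Fix the random choices of the algorithm and run it against $\bar G$. By (7), the run against $G^x$ is identical for all but a fraction $2Qq$ of the $x\in\mathcal X$. The output equals $x$ for a fraction at most $q$. For every remaining $x$, the error is $b$. Averaging over the random choices gives one $x$ with the stated failure probability. $\square$

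### 5.2 Smooth objectives and derivative queries

The objectives above are only claimed to be continuous, and an exact local solve is a strong primitive. On the cube, the threshold is the same for smooth objectives accessed through their derivatives. For $M>0$, let $\mathcal G(\kappa,M)$ be the class of convex, twice differentiable functions on $[0,1]^p$ with profile $\kappa$ and $M$-Lipschitz Hessian.

**Theorem 4.** *Let $\Theta=[0,1]^p$, let $\kappa$ be any profile, let $B=\frac18\sum_s\kappa_s$, and let $\eta\in(0,1)$.*

*(i) Algorithm 1, in the form allowed by Theorem 2, can be implemented so that its error is at most $(1+\eta)B$ on all of $\mathcal G(\kappa,M)$. The number of gradient and Hessian evaluations is polynomial in $p$, $1/\eta$ and $M/B$.*

*(ii) There are $c_\eta,C_\eta>0$, depending only on $\eta$, with the following property. Let $M\ge C_\eta p^{3/2}B$, and consider an algorithm that receives the value and all derivatives of the objective at $Q$ adaptively chosen points of the cube. For some infinitely differentiable $G\in\mathcal G(\kappa,M)$, its error is at least $(1-\eta)B$ with probability at least $1-2(Q+1)e^{-c_\eta p}$.*

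The proof is given in Appendix B.

**Remark 2.** The exponents in Theorems 3 and 4 do not depend on the profile. Even for $\kappa=(1,0,\dots,0)$ on the cube, where $B=1/8$, improving on $B$ by a fixed factor takes $e^{\Omega(p)}$ queries.

## 6 Two machine-learning applications

### 6.1 Group lasso structure

**Problem setting.** In [8, 23], each of $P$ features is assigned to one of $L$ groups, so $\Theta=(\Delta^{L-1})^P$. Theorem 2 applies whenever the approximate hyperobjective is twice continuously differentiable.

**Comparison with rounding.** Suppose we know only that $\nabla_\theta^2G\preceq\kappa_1I$, so that the profile is constant and $B=\kappa_1\omega_N/2$. Fix $\lambda$, let $\theta$ be a stationary point of the relaxation, and let $x$ assign each feature to its dominant group. Then $x\in F(\theta)$, so $\langle\nabla_\theta G,x-\theta\rangle=0$. For each feature $j$,
$$\|x_j-\theta_j\|^2=1-2\max_l\theta_{jl}+\|\theta_j\|^2\le1-\|\theta_j\|^2=\varphi(\theta_j).$$
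Hence rounding also loses at most $\kappa_1\varphi(\theta)/2\le B$. The guarantee for penalization is better only when the profile falls below the Hessian bound. This is consistent with the tie reported in [23].

### 6.2 Data distillation

**Problem setting.** We select $\tau$ of $p$ samples, so $\Theta$ is the budget polytope. Let
$$G(\theta)=J(w(\theta)),\qquad w(\theta)=\operatorname*{argmin}_{w\in\mathbb R^d}\frac1\tau\sum_{i=1}^p\theta_if_i(w),$$
where $J$ is the validation loss and each $f_i$ includes the regularizer. In general $G$ is not convex.

**Corollary 2.** *Suppose that each $f_i$ is $C^3$ and $\sigma$-strongly convex, and that $J$ is $C^2$. Suppose that at every $w(\theta)$, the derivatives of orders one to three of the $f_i$, and of orders one and two of $J$, have operator norm at most $C$. Then Corollary 1 applies with*
$$B\le\frac{C^4}{\sigma^3}\cdot\frac{\min\{d+1,\,4\tau\}}{\tau^2}.$$

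*Proof.* If $\dim F(\theta)>d$, some unit vector $u$ parallel to $F(\theta)$ satisfies $\sum_iu_i\nabla f_i(w(\theta))=0$. The lower-level solution is constant along $u$, so we may take $\kappa_s=0$ for $s>d$.

At any fractional point, choose two fractional coordinates $i,j$ and let $u=(e_i-e_j)/\sqrt2$. Put $f=\tau^{-1}\sum_l\theta_lf_l$ and $g=(f_i-f_j)/(\sqrt2\,\tau)$. Differentiating the optimality condition along $u$ gives
$$\nabla^2f\,w'=-\nabla g,\qquad\nabla^2f\,w''=-\nabla^3f[w',w']-2\nabla^2g\,w'.$$
Since $C\ge\sigma$, we obtain $\|w'\|\le\sqrt2\,C/(\sigma\tau)$ and $\|w''\|\le6C^3/(\sigma^3\tau^2)$. The second derivative of $G$ along $u$ is therefore at most $8C^4/(\sigma^3\tau^2)$, which we take as $\kappa_s$ for $s\le d$. Finally, $\omega_s\le\min\{(s+1)/4,\tau\}$. $\square$

The bound does not depend on $p$. If $J$ is the mean training loss, uniform weights solve the relaxation. Started there, the method comes within $(1+\eta)B$ of the model trained on all the data. Squared errors of order $\tau^{-2}$ are familiar from coresets built by discrepancy minimization [6, 11]. Here they come from the penalty method itself.

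**Comparison with rounding.** Let $p>2\tau$ be even, $f_i(w)=\frac12(w-y_i)^2$ and $J(w)=w^2$, where half of the $y_i$ equal $1$ and half equal $-1$. Then $G(\theta)=\langle y,\theta\rangle^2/\tau^2$ has relaxed minimum zero and profile $(4/\tau^2,0,\dots,0)$.

- From any relaxed minimizer, Algorithm 1 returns a value of at most $(1+\eta)/\tau^2$.
- Uniform weights are a relaxed minimizer for every $y$. Any rounding rule that sees only these weights has expected value $(p-\tau)/(\tau(p-1))\ge1/(2\tau)$ on average over $y$, by the variance formula for sampling without replacement.
- Slightly increase $\tau$ of the uniform weights with $y_i=1$, and compensate on the other weights with $y_i=1$. This is again a relaxed minimizer, and keeping its $\tau$ largest weights gives the value $1$.

## 7 Conclusion

On polytopes with binary vertices, the loss of the warm-started relax and penalize method is controlled by the least curvatures of the objective along faces. For convex objectives on the cube, on products of simplices and on the budget polytope, the resulting bound is the best that a black-box algorithm can guarantee without exponentially many queries.

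The lower bounds are worst-case statements about oracles, and they do not restrict algorithms that use an explicit formula for $G$. For nonconvex objectives, the guarantee is relative to the starting point. We do not know whether smooth objectives attain the exact threshold on the other two standard polytopes, or what the exact threshold is for a general matroid.

## A Auxiliary results

**Lemma 1.** *Each $U_s$ is continuous, concave and nonnegative, and vanishes on $\Theta_{\rm bin}$. On $\Theta_s$ we have $U_s=U_{s-1}+a_s\varphi$. Moreover, (3) holds, $W\le B$, and $-W$ has profile $\kappa$.*

*Proof.* We use induction on $s$. The graph of $U_{s-1}+a_s\varphi$ over $\Theta_s$ is compact, and so is its convex hull. Hence the maximum defining $U_s$ is attained, and $U_s$ is concave, nonnegative and upper semicontinuous. A finite concave function on a polytope is lower semicontinuous [20, Theorem 10.2], so $U_s$ is continuous.

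Since $U_{s-1}+a_s\varphi$ is concave, it majorizes $U_s$, and the two agree on $\Theta_s$. In particular, $U_s$ vanishes at the vertices. Applying this identity at the levels $s,\dots,N$ gives (3). The definition gives $\max U_s\le\max U_{s-1}+a_s\omega_s$, so $W\le B$.

Now let $\dim F(\theta)=s\ge1$. We can write $\theta=\sum_jt_jy_j$ with $y_j\in\Theta_{s-1}$, $t_j>0$ and $U_{s-1}(\theta)=\sum_jt_jU_{s-1}(y_j)$. Here $y_1\ne\theta$. Put $y'=\sum_{j>1}t_jy_j/(1-t_1)$. Concavity gives
$$U_{s-1}(\theta)\ge t_1U_{s-1}(y_1)+(1-t_1)U_{s-1}(y')\ge U_{s-1}(\theta).$$
So $U_{s-1}$ is affine on $[y_1,y']$. This segment has $\theta$ in its interior and hence lies in $F(\theta)$. By (3), the second derivative of $-W$ along it is $\kappa_s$. $\square$

**Lemma 2.** *Let $\Theta$ be standard. If $A$ contains a fraction $q>0$ of the vertices and $z$ is the mean of $A$, then*
$$W(z)\ge B\Big(1-\sqrt{8\ln(1/q)/K}\Big).$$

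*Proof.* The map $\theta\mapsto(\theta_i,1-\theta_i)_i$ sends the cube onto $(\Delta^1)^p$ and doubles $\varphi$, $W$ and $B$. So it suffices to treat the other two polytopes.

Let $H(i,j)=\{\theta\in[0,1]^{i+j}:\sum_l\theta_l=i\}$. Both polytopes have the form $\Theta=H^P$ with $H=H(\tau,n-\tau)$ and $\tau\le n/2$, where $P=1$ or $\tau=1$. In both cases $K=P\tau$.

The faces of $H$ other than vertices are obtained by fixing coordinates. They are copies of $H(i,j)$ with $1\le i\le\tau$ and $1\le j\le n-\tau$, and have dimension $i+j-1$. At the barycenter of such a face, $\varphi=ij/(i+j)$.

For a face $F$ of $\Theta$, let $c_F$ be its barycenter, and let $\omega_s(F)$ be the maximum of $\varphi$ over the faces of $F$ of dimension at most $s$. The functions $\varphi$ and $U_s$ are concave and invariant under permutations of coordinates within a factor. By averaging over the permutations of the free coordinates, each attains its maximum over $F$ at $c_F$.

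*Step 1: $W(c_F)\ge\sum_sa_s\omega_s(F)$ for every face $F$.*

There is a nested chain $F_0\subseteq F_1\subseteq\dots\subseteq F_N=F$ with $\dim F_s\le s$ and $\varphi(c_{F_s})=\omega_s(F)$. This is trivial if $F$ is a vertex. If $P=1$, start from a vertex, pass to $(i,j)=(1,1)$, and then increase $i$ or $j$ by one, keeping them as balanced as $F$ allows. If $\tau=1$, a product of simplices of dimensions $s_1,\dots,s_P$ has $\varphi=\sum_ls_l/(s_l+1)$ at its barycenter. The increments of each summand decrease, so adding one dimension at a time greedily is optimal for every $s$. In both cases the chain stays constant after reaching $F$.

By Lemma 1,
$$U_s(c_{F_s})=U_{s-1}(c_{F_s})+a_s\omega_s(F)\ge U_{s-1}(c_{F_{s-1}})+a_s\omega_s(F).$$
Summing over $s$ proves the claim.

*Step 2: with $c=c_\Theta$, we have $W(\theta)\ge B(1-2\|\theta-c\|_1/K)$ for all $\theta\in\Theta$.*

Consider first one factor $H$. Its barycenter $h$ has all coordinates equal to $\tau/n$. Take $y\in H$ and assume, after a permutation, that $y$ is nonincreasing.

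The set $\{1\ge y_1\ge\dots\ge y_n\ge0\}$ is a simplex with vertices $(1,\dots,1,0,\dots,0)$. Every vertex of its section by $\sum_ly_l=\tau$ lies on one of its edges. It therefore has the form $(1,\dots,1,r,\dots,r,0,\dots,0)$, which is the barycenter of a face of $H$. Thus $y=\mathbb EY$ for a random nonincreasing face barycenter $Y$.

For a nonincreasing $y\in H$, let $S_y$ be the piecewise linear interpolation on $[0,n]$ of the partial sums of $y-h$. It is concave, vanishes at both ends, and has maximum $\|y-h\|_1/2$. Hence $2S_y(n/2)\le\|y-h\|_1\le4S_y(n/2)$. Since $S_y$ is affine in $y$,
$$\mathbb E\|Y-h\|_1\le2\|y-h\|_1.\tag{9}$$

Suppose that $Y$ has $u$ ones and $v$ zeros, and put $t=\min\{1-u/\tau,\ 1-v/(n-\tau)\}\in[0,1]$. The positive and negative parts of $Y-h$ each have mass $\|Y-h\|_1/2$. This mass is at least $u(1-\tau/n)$ and at least $v\tau/n$. As $\tau\le n/2$, we obtain
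$$t\ge1-\|Y-h\|_1/\tau.\tag{10}$$

We also have $\omega_s(F(Y))\ge t\,\omega_s(H)$. This is clear if $t=0$. Otherwise, replace an optimal pair $(i,j)$ for $H$ by $(\min\{i,\tau-u\},\min\{j,n-\tau-v\})$. The new pair is at least $(ti,tj)$, and $ij/(i+j)$ is increasing and homogeneous of degree one.

Apply this decomposition to each factor of $\theta$. It gives $\theta=\mathbb Ec_F$ for a random face $F$, together with numbers $t_1,\dots,t_P$ of mean $\bar t$. Take dimensions $s_1,\dots,s_P$ attaining $\omega_s(\Theta)$, and average over the $P$ cyclic ways of assigning them to the factors of $F$. This shows that $\omega_s(F)\ge\bar t\,\omega_s(\Theta)$. By concavity, Step 1, (9) and (10),
$$W(\theta)\ge\mathbb EW(c_F)\ge B\,\mathbb E\bar t\ge B\Big(1-\frac{2\|\theta-c\|_1}{P\tau}\Big).$$

*Step 3: the mean of $A$ is close to $c$.*

Let $X$ be a uniformly random vertex, and let $\xi$ be a sign vector with $\langle\xi,z-c\rangle=\|z-c\|_1$. Then $\langle\xi,X\rangle$ is the sum of $P$ independent samples of size $\tau$, each drawn without replacement from numbers in $[-1,1]$. Hoeffding's bound for such sums [9, Theorems 2 and 4 and their proofs] states that $\mathbb Ee^{\nu\langle\xi,X-c\rangle}\le e^{\nu^2K/2}$ for all real $\nu$.

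By Jensen's inequality on $A$, the left side is at least $qe^{\nu\|z-c\|_1}$. Taking $\nu=\|z-c\|_1/K$ gives $\|z-c\|_1\le\sqrt{2K\ln(1/q)}$. Step 2 now proves the lemma. $\square$

The next proof uses the merging step of swap rounding [7].

**Lemma 3.** *Let $\Theta$ be a matroid base polytope. The midpoint of two bases at distance $j$ satisfies $W\ge jB/(2K)$. Moreover, there is a set $\mathcal X$ of at least $2^{K/4}$ bases with pairwise distances greater than $K/16$.*

*Proof.* We use two standard facts [21]. Every edge of $\Theta$ is parallel to some $e_i-e_j$. For distinct bases $X,X'$, there are $e\in X\setminus X'$ and $f\in X'\setminus X$ such that both $X-e+f$ and $X'+e-f$ are bases.

By the first fact, at most $2s$ coordinates vary on an $s$-dimensional face, so $\omega_s\le s/2$. If $X,X'$ are independent random bases with mean $\theta$, then $\varphi(\theta)=\mathbb E|X\setminus X'|\le K$. Hence $B\le\sum_sa_s\min\{s/2,K\}$.

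By the second fact, the midpoint of $(X,X')$ is the average of the midpoints of $(X-e+f,X')$ and $(X,X'+e-f)$. The distance of each of these pairs is smaller by one. We claim that every midpoint $z$ at distance $j\ge1$ satisfies
$$U_s(z)\ge\sum_{i\le s}a_i\min\{j/2,\,i/4\}.$$
This is trivial for $s=0$. For $s\ge1$, write $z$ as an average of midpoints at distance $j'=\min\{j,\lceil s/2\rceil\}$. These have $\varphi=j'/2$ and lie in faces of dimension at most $2j'-1\le s$. Moreover, $\min\{j'/2,i/4\}=\min\{j/2,i/4\}$ for $i\le s$. The claim follows by induction from Lemma 1. Since $\min\{j/2,i/4\}\ge\frac j{2K}\min\{K,i/2\}$, the first assertion holds.

Repeat the exchange from a pair at distance $K$ until the two bases coincide. This produces $2^K$ bases. They are distinct, because at each step one branch retains $f$ forever and the other excludes it forever. All of them agree outside a set of $2K$ elements and contain $K$ elements of that set.

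The number of these bases within distance $K/16$ of a given one is at most $\big(\sum_{i\le K/16}\binom Ki\big)^2\le2^{3K/4}$, since the binary entropy of $1/16$ is below $3/8$. A greedy choice gives $\mathcal X$. $\square$

## B Proof of Theorem 4

### B.1 The implementation

At a vertex, each diagonal entry of $\nabla^2G$ is at most $\kappa_1$, by continuity along the edges. The Hessian is positive semidefinite, so its norm is at most $p\kappa_1$ there, and at most $8pB+M\sqrt p$ on the cube. Projected gradient descent therefore finds a point $\theta^{-1}$ with $G(\theta^{-1})\le\min_\Theta G+\eta B/4$ in polynomially many steps.

Set
$$\varepsilon_0=\frac p{\eta B},\qquad\alpha=\beta=(1+\eta/2)^{-1/2},\qquad\gamma=\frac{2(1-\alpha)}{\varepsilon_0}.$$
At stage $k$, repeat the following while $\operatorname{curv}G(\theta)<2\alpha/\varepsilon_k$. Take a unit eigenvector $u$ for the smallest eigenvalue of the Hessian on $F(\theta)$, oriented so that $\langle\nabla G_k(\theta),u\rangle\le0$. Move to $\theta+tu$, where $t\le\gamma/M$ is as large as feasibility allows.

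The second derivative of $G_k$ along $u$ at $\theta$ is below $-\gamma$. Hence a step lowers $G_k$ by at least
$$\gamma t^2/2-Mt^3/6\ge\gamma t^2/3.$$
A step with $t<\gamma/M$ reduces the dimension of the current face. Faces never grow, so there are at most $p$ such steps in the whole run.

The penalized value increases only when the penalty weight is raised. As in (6), these increases total at most $p/(4\varepsilon_0)+B/(\alpha\beta)=(1+3\eta/4)B$. Since $G_k\ge\min_\Theta G$, the decreases total at most $2B$. So there are at most $6BM^2/\gamma^3=O(p^3(M/B)^2\eta^{-6})$ steps with $t=\gamma/M$.

Every stage ends with (4), and there are $O(\eta^{-1}\log(2p/\eta))$ stages. By Theorem 2, the output has value at most $\min_\Theta G+(1+\eta)B$. $\square$

### B.2 The lower bound

Put $\delta=\eta/12$, $\Sigma=\sum_j\kappa_j=8B$ and $b_0=\lceil2\log_2(16/\delta^3)\rceil$. We spread each large curvature over a block of coordinates, so that it cannot be located quickly, and give each small curvature a single coordinate.

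**Blocks.** Call $j$ *heavy* if $b_j=\lfloor\delta p\kappa_j/\Sigma\rfloor\ge b_0$. The heavy indices form an initial segment $1,\dots,h$, possibly empty. Give them disjoint sets of coordinates $I_j$ with $|I_j|=b_j$. These use at most $\delta p$ coordinates.

Assign the remaining coordinates, one each, to the *light* indices $j=h+1,\dots,m$. Then $(1-\delta)p\le m\le p$, and so $\sum_{j\le m}\kappa_j\ge(1-\delta)\Sigma$. Every light index satisfies $\kappa_j<b_0\Sigma/(\delta p)$. Let $\Sigma'$ be the sum of the light $\kappa_j$.

For a light $j$ with coordinate $i$, put $y_j(\theta)=2\theta_i-1$. For a heavy $j$ and $v\in\{0,1\}^{I_j}$, put
$$t_{j,v}(\theta)=1-2\|\theta_{I_j}-v\|_1.$$
This function is affine on the cube, and we extend it affinely. If $v\ne v'$, then $t_{j,v}+t_{j,v'}\le0$ on the cube. So for each $j$, at most one $t_{j,v}$ is positive at any point.

**Two scalar functions.** Let $\zeta$ be smooth, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[0,\infty)$, with $0\le\zeta'\le1$. Define $r=0$ on $(-\infty,0]$ and $r'(t)=\zeta(\delta\ln(t/\delta))$ for $t>0$.

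Then $r$ is smooth, convex and nonnegative, and it vanishes on a neighborhood of $(-\infty,0]$. Also $r'\le1$, $rr''\le\delta$ and $r(1)\ge1-\delta$. Thus $\chi=r^2/(1+\delta)$ satisfies
$$0\le\chi''\le2,\qquad(1-\delta)^3\le\chi(1)\le1.$$

Let $\psi$ be smooth, with $\psi=0$ on $(-\infty,\delta]$, $0\le\psi''\le2$, and $\psi''=2$ on $[2\delta,\infty)$. Then $g(t)=t^2-\psi(t)$ is convex and nondecreasing on $[0,\infty)$. Since $\psi(t)\ge(t-2\delta)_+^2$, we have $g\le4\delta$ on $[0,1]$.

**The objectives.** Define
$$\bar G=\frac18\sum_{j\text{ heavy}}\kappa_j\sum_v\chi(t_{j,v})+\frac18\sum_{j\text{ light}}\kappa_jy_j^2.$$
For a vertex $x$, define
$$A_x=\frac1\Sigma\sum_{j\text{ heavy}}\kappa_j\,\chi\big(t_{j,x_{I_j}}\big),\qquad Z_x=\frac1{\sqrt{\Sigma\Sigma'}}\sum_{j\text{ light}}\kappa_j\,y_j(x)\,y_j,$$
with $Z_x=0$ if $\Sigma'=0$, and set
$$G^x=\bar G-B\,\psi\big(\sqrt{A_x}\big)-B\,\psi(Z_x).$$

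*Smoothness.* The map $a\mapsto\psi(\sqrt a)$ vanishes near $0$, so $G^x$ is infinitely differentiable. We have $\|\nabla t_{j,v}\|\le2\sqrt p$ and $\|\nabla Z_x\|\le2$. On the cube, $A_x\in[0,1]$, $Z_x\in[-1,1]$, and at most one term per heavy block is active. By the chain rule, the third derivative of $G^x$ has norm at most $C_\eta p^{3/2}B$.

*Convexity.* The function $\sqrt{A_x}$ is a weighted Euclidean norm of nonnegative convex functions, so it is convex. The heavy terms of $\bar G$ with $v=x_{I_j}$ sum to $BA_x$. In $G^x$ they are replaced by $Bg(\sqrt{A_x})$, which is convex. The other heavy terms are convex and unchanged.

If $\Sigma'>0$, the second derivative of the light part of $G^x$ along a vector $u$, indexed by the light $j$, is at least
$$\sum_j\kappa_ju_j^2-\frac1{\Sigma'}\Big(\sum_j\kappa_jy_j(x)u_j\Big)^2.$$
This is nonnegative by the Cauchy–Schwarz inequality. Hence $G^x$ is convex.

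*Profile.* Both subtracted terms are convex, so $\nabla^2G^x\preceq\nabla^2\bar G$ and it suffices to consider $\bar G$. Let $\theta$ have $s\ge1$ fractional coordinates.

Suppose that two of them lie in one heavy block. Near $\theta$, that block contributes a function of a single affine form. So $\bar G$ is locally constant along some direction supported on these two coordinates.

Otherwise, the fractional coordinates belong to $s$ different indices, one of which satisfies $j\ge s$. The second derivative of $\bar G$ in that coordinate is at most $\kappa_j\le\kappa_s$. In both cases $\operatorname{curv}G^x(\theta)\le\kappa_s$.

*Values.* At every vertex, $\bar G\ge(1-\delta)^4B\ge(1-4\delta)B$. At $x$ we have $Z_x(x)=\sqrt{\Sigma'/\Sigma}$, and so
$$G^x(x)=B\,g\big(\sqrt{A_x(x)}\big)+B\,g(Z_x(x))\le8\delta B.$$
Any vertex at which $G^x=\bar G$ therefore has error at least $(1-12\delta)B=(1-\eta)B$.

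**The vertex $x$ is hidden.** Fix $\theta$ in the cube and let $x$ be a uniformly random vertex. If $Z_x(\theta)<\delta$ and $A_x(\theta)<\delta^2$, then $G^x=\bar G$ on a neighborhood of $\theta$. If $\Sigma'>0$, Hoeffding's inequality gives
$$\Pr[Z_x(\theta)\ge\delta]\le\exp\Big(-\frac{\delta^2\Sigma\Sigma'}{2\sum_{j\text{ light}}\kappa_j^2}\Big)\le\exp\Big(-\frac{\delta^3p}{2b_0}\Big).$$

For a heavy $j$, let $\xi_j$ be the indicator of $t_{j,x_{I_j}}(\theta)>0$. These variables are independent, and $\Pr[\xi_j=1]\le2^{-b_j}$. Since $\kappa_j/\Sigma\le2b_j/(\delta p)$, the event $A_x(\theta)\ge\delta^2$ implies $\sum_jb_j\xi_j\ge\delta^3p/2$. Moreover,
$$\mathbb E\,2^{\frac12\sum_jb_j\xi_j}\le\prod_{j\text{ heavy}}\big(1+2^{-b_j/2}\big)\le e^{\delta^3p/16}.$$
Markov's inequality gives $\Pr[A_x(\theta)\ge\delta^2]\le e^{-\delta^3p/10}$.

Set $c_\eta=\delta^3/(2b_0)$. As $b_0\ge5$, the functions $G^x$ and $\bar G$ agree near $\theta$ with probability at least $1-2e^{-c_\eta p}$.

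Finally, fix the random choices of the algorithm and run it on $\bar G$. Apply the last bound to its $Q$ query points and to its output. With probability at least $1-2(Q+1)e^{-c_\eta p}$ over $x$, the run on $G^x$ is identical and has error at least $(1-\eta)B$. Averaging over the random choices gives a single $x$ for which the assertion holds. $\square$
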